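# On the uniform growth condition in randomly tilted semialgebraic multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Growth conditions convert errors in objective values into errors in solutions. We prove a growth estimate that is global, quantitative and uniform over the whole Pareto front. Consider $m$ continuous objectives, bounded by one on a compact subset of $[-1,1]^n$, whose graph is semialgebraic of complexity at most $D$. Add linear terms with independent coefficients uniform in $[-\sigma,\sigma]$, where $\sigma\le1$. With probability at least $1-\eta$, every Chebyshev scalarization exceeds its minimum by at least $(\eta\sigma)^mD^{-\kappa n}\operatorname{dist}(x,F)^{2\lceil m/2\rceil}$. Here $F$ is a set of at most $m$ of its local minimizers, and $\kappa$ depends only on $m$. No convexity, smoothness or constraint qualification is needed. Examples with $n=m$ show that the number of points, the order of growth and the power of $\sigma$ are optimal. For semialgebraic $C^2$ problems with at most two objectives, we deduce that the second-order sufficient condition of Nguyen and Nguyen is also necessary after almost every tilt and constraint shift.

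**Keywords:** Uniform growth condition, essential local efficient solutions, smoothed analysis, semialgebraic optimization

## 1. Introduction

A second-order sufficient condition proves more than optimality. It shows that the objectives grow at a definite rate away from a solution, and this growth underlies stability estimates and stopping rules. A multiobjective problem typically has a continuum of solutions. To control all of them one needs a single growth constant, and one needs to know its size.

We study this question for the problem

$$\operatorname{Min}_{\mathbb R^m_+}\{f(x): g(x)\in C\},\tag{MP}$$

with $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and a closed, possibly nonconvex set $C\subset\mathbb R^p$.

Following Penot [2] and Benko *et al.* [3], Nguyen and Nguyen [1] introduced essential local efficient solutions of second-order for (MP). They compared this notion with quadratic growth, gave a sufficient multiplier condition, and asked for a matching necessary one. For arbitrary data, efficiency is very far from quadratic growth. Łojasiewicz inequalities give some order of growth for semialgebraic problems, but the order can be exponential in $n$; see [4], [5]. For instance, minimizing $x_n$ subject to $x_{k+1}=x_k^2$ for all $k<n$ gives order $2^{n-1}$. Moreover, estimates at Pareto solutions need not be uniform in the solution; see [6].

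For $m=1$, almost every linear perturbation, or *tilt*, restores quadratic growth in wide classes of problems [7]–[9]. For several objectives, Wan [10] described the local Pareto optima of generic smooth mappings, and Mather's theory of generic projections restricts their singularities and fibers [11], [12]. These results give no growth constants. Quantitative results for randomly perturbed multiobjective problems are known for discrete feasible sets, such as subsets of $\{0,1\}^n$ [13], [14], where distinct solutions cannot approach each other.

Our main result, Theorem 3.3, is a quantitative theorem for continuous problems, in the spirit of Yomdin's version of Sard's theorem [15]. For compact semialgebraic problems normalized as in the abstract, a random tilt of size $\sigma$ gives, with high probability, one global growth estimate for all weakly efficient solutions. The constant is a multiple of $\sigma^m$, does not depend on the coefficients of the data, and for fixed $m$ is only singly exponential in $n$. With two objectives, the growth is quadratic away from two points.

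The proof turns the tilt into the direction of a line in $\mathbb R^{m+1}$ and selects one offending line for each bad direction. The Jacobian determinant of such a family is a polynomial of degree $m$ with leading coefficient $\pm1$. We take this observation from the work of Katz and Rogers [16] on the Kakeya problem; differentiation with respect to the perturbation goes back to [11]. The new step is a differential inequality that links this polynomial to the objectives. It shows that the roots of the polynomial locate all near-minimizers, at all scales at once.

Section 2 collects notation and auxiliary estimates. Section 3 proves the growth theorem, applies it to the notions of [1], and gives examples of sharpness. Section 4 lists what remains open.

## 2. Preliminaries

Norms and distances are Euclidean unless marked $\|\cdot\|_1$ or $\|\cdot\|_\infty$. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and

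$$\nu:=2\lceil m/2\rceil .$$

Probability on a cube means normalized Lebesgue measure. The constant in $O_m(\cdot)$ depends only on $m$.

**Definition 2.1.** Let $y\in C$. The *tangent cone* $T_C(y)$ consists of the limits of sequences $w_k$ with $y+t_kw_k\in C$ for some $t_k\downarrow0$. The *second subderivative* of the indicator function of $C$ is

$$\mathrm d^2\delta_C(y;\mu)(w):=\liminf_{\substack{t\downarrow0,\ w'\to w\\ y+tw'\in C}}\frac{-2\langle\mu,w'\rangle}{t}.$$

**Definition 2.2.** A set is *semialgebraic of complexity at most $D$* if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $D$. The complexity of a mapping is that of its graph. We always take $D\ge2$.

**Lemma 2.3.** (see [17, Theorem 14.16], [18, Chapters 4, 6, 7], [19])

(i) *A set defined by a fixed first-order formula from sets of complexity at most $D$ and arbitrary real constants has complexity at most $D^{O(1)}$. The exponent depends only on the formula. The projection to $\mathbb R^k$ of a subset of $\mathbb R^{k+n}$ of complexity at most $D$ has complexity at most $D^{O_k(n)}$.*

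(ii) *A semialgebraic set-valued mapping has a selection on its domain, defined from its graph by a formula that depends only on the dimensions.*

(iii) *A semialgebraic function on $V\subset\mathbb R^k$ is defined and $C^1$ near every point of $V$ outside a semialgebraic set of dimension less than $k$.*

(iv) *A closed semialgebraic set has a finite partition into semialgebraic $C^2$ manifolds (a Verdier stratification) with the following property. If $\bar y$ lies in the stratum $Z$, there is $M$ such that $\operatorname{dist}(w,T_{Z'}(y))\le M\|y-\bar y\|\|w\|$ for all $w\in T_Z(\bar y)$ and all $y$ near $\bar y$ in any stratum $Z'$.*

The next estimate is of a classical type. We include a proof because the dependence on $D$ matters.

**Lemma 2.4.** *Let $w:V\to\mathbb R$ have complexity at most $D$, where $V\subset[-\sigma,\sigma]^k$, and let $\Lambda>0$. For every $v\in V$ outside a set of probability at most $D^{O_k(1)}/(\Lambda\sigma)$, the function $w$ is defined and $C^1$ near $v$, and*

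$$\|\nabla w(v)\|_\infty\le\Lambda|w(v)|.$$

**Proof.** The gradient vanishes almost everywhere on $\{w=0\}$. By Lemma 2.3(iii) and Fubini's theorem, it suffices to show for $k=1$ that the open set where $w$ is $C^1$, nonzero and satisfies $|w'|>\Lambda|w|$ has length at most $D^{O(1)}/\Lambda$. This set is a union of $D^{O(1)}$ intervals. Let $J$ be one of them.

The graph of $w$ has empty interior, so a nonzero polynomial $\sum_j a_j(t)y^j$ of degree at most $D$ vanishes on it. The nonzero $a_j$ have at most $D^2$ complex roots in total. Hence $J$ contains an interval $J'$ of length $|J|/((D^2+1)(2D+1))$ at distance at least $D|J'|$ from all these roots. For each nonzero $a_j$, the function $\log|a_j|$ varies by at most $1$ on $J'$.

For $t\in J'$, the terms $a_j(t)w(t)^j$ sum to zero, so the two largest have moduli within a factor $D$ of each other. Thus, for some $i\ne j$,

$$\bigl|(j-i)\log|w(t)|-\log|a_i(t)/a_j(t)|\bigr|\le\log D.$$

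The image of $J'$ under $\log|w|$ is therefore covered by $(D+1)^2$ intervals of length $2\log D+2$. This image has length at least $\Lambda|J'|$, and so $|J|\le D^{O(1)}/\Lambda$. □

The following lemma is the source of the exponent $\nu$.

**Lemma 2.5.** *Let $P$ be a real polynomial of degree $m$ with leading coefficient $\pm1$. Let $e:[-1,1]\to[0,\infty)$ be Lipschitz, let $|q|\le1$, and suppose that*

$$|P(t)-qe'(t)|\le e(t)+|t||e'(t)|\quad\text{for almost all }t.\tag{1}$$

*Let $\delta$ be the minimum of $1$ and the moduli of the complex roots of $P$. Then $e(0)\ge c_m\delta^\nu$, where $c_m>0$ depends only on $m$.*

**Proof.** Assume $\delta>0$ and note that $|P(0)|\ge\delta^m$. If $q=0$, letting $t\to0$ in (1) gives $e(0)\ge\delta^m$. Otherwise, replacing $t$ by $-t$ if necessary, assume $q>0$.

For $|t|\le q/2$, inequality (1) can be written as $P=\alpha e'+\beta e$, with measurable coefficients satisfying $q/2\le\alpha\le3q/2$ and $|\beta|\le1$. The integrating factor $\rho(t):=\exp\int_0^t\beta/\alpha$ lies in $[1/3,3]$. Thus $(\rho e)'=\omega P/q$ with $1/6\le\omega\le6$. Since $e\ge0$,

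$$e(0)\ge-\frac1q\int_0^t\omega P\qquad\text{for }|t|\le q/2.\tag{2}$$

On $|t|\le\delta/2$, the polynomial has constant sign and $|P(t)|\ge2^{-m}|P(0)|$. Take $|t|=\min\{\delta,q\}/2$ in (2), with sign opposite to that of $P(0)$. We obtain

$$e(0)\ge\frac{2^{-m}}{12}|P(0)|\min\{\delta/q,1\}.\tag{3}$$

As $q\le1$, this proves the lemma for odd $m$. It also covers the case $q\le\delta$.

Let $m$ be even and $q>\delta$. If some root has modulus at least $q/300$, then $|P(0)|\ge q\delta^{m-1}/300$, and (3) suffices. Otherwise $P$ has the same sign on both rays $|t|\ge q/300$, because its degree is even. Moreover, $|P|\ge(q/8)^m$ for $|t|\ge q/4$, and $|P|\le(q/8)^m$ for $|t|\le q/300$. Taking $t=\pm q/2$ in (2), with the opposite sign, gives

$$e(0)\ge\Bigl(\frac1{24}-\frac1{50}\Bigr)(q/8)^m\ge\frac1{50}(\delta/8)^m.\qquad\square$$

## 3. Uniform growth conditions

Let $S:=g^{-1}(C)$ be the feasible set of (MP). For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the tilted objective and its *Chebyshev scalarization* are

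$$f^A(x):=f(x)+Ax,\qquad \psi_{A,b}(x):=\max_{1\le i\le m}\bigl(f_i^A(x)-b_i\bigr).$$

**Definition 3.1.** Let $\bar x\in S$.

(i) The point $\bar x$ is *weakly efficient* if no $x\in S$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$. It is *locally weakly efficient* if this holds within a neighborhood of $\bar x$.

(ii) (see [1]) The point $\bar x$ is an *essential local efficient solution of second-order* if, for some $\gamma>0$ and all $x$ near $\bar x$,

$$\max\bigl\{\max_i(f_i(x)-f_i(\bar x)),\ \operatorname{dist}(g(x),C)\bigr\}\ge\gamma\|x-\bar x\|^2.$$

Local minimizers of $\psi_{A,b}$ on $S$ are locally weakly efficient for $f^A$. Conversely, a weakly efficient point $\bar x$ for $f^A$ minimizes $\psi_{A,b}$ with $b=f^A(\bar x)$.

We begin with a statement about lines that stay on one side of a hypersurface.

**Proposition 3.2.** *Let $\phi:\mathbb R^m\times\mathbb R\to\mathbb R$ be a Lipschitz function of complexity at most $D$ such that*

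$$\phi(y+t\mathbf 1,s)=\phi(y,s)-t\quad\text{for all }y,s,t.\tag{4}$$

*Let $B,\Lambda\ge1$, $\sigma>0$ and $\gamma_0:=c'_m(B\Lambda)^{-m}$, with a suitable $c'_m>0$ depending only on $m$. Then every $v\in[-\sigma,\sigma]^m$ outside a set of probability at most $D^{O_m(1)}/(\Lambda\sigma)$ has the following property. If $b\in[-B,B]^m$ and $\phi(b-sv,s)\ge0$ for all $s\in\mathbb R$, then some nonempty set $T\subset[-1,1]$ of at most $m$ points satisfies*

$$\phi(b-sv,s)\ge\gamma_0\operatorname{dist}(s,T)^\nu\quad\forall s\in[-1,1].\tag{5}$$

**Proof.** Fix $k_m$ such that, for every $m\times m$ matrix $M$ with entries bounded by $B\Lambda$, the vector polynomial $a(s)=\operatorname{adj}(M-sI)\mathbf 1$ satisfies

$$\|a(s)\|_1,\ \|a'(s)\|_1\le k_m(B\Lambda)^{m-1}\quad\text{for }|s|\le2.\tag{6}$$

Put $H:=2k_m(B\Lambda)^m$ and $\gamma_0:=2^{-\nu}c_m/H$. Let $V$ be the set of $v$ for which the property fails. By Lemma 2.3, all sets and selections below have complexity $D^{O_m(1)}$, whatever the values of $B,\Lambda,\sigma$. We discard subsets of $V$ of dimension less than $m$ as needed.

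*Step 1: the determinant.* Select an offending vector $b(v)$ for each $v\in V$, and set

$$e(v,s):=\phi(b(v)-sv,s)\ge0.$$

We may assume that $V$ is open, that $b$ is $C^1$, and that for each $v\in V$ the function $e$ is $C^1$ near $(v,s)$ for all but finitely many $s$. Call these values of $s$ regular. Define

$$P_v(s):=\det(\nabla b(v)-sI),\qquad a_v(s):=\operatorname{adj}(\nabla b(v)-sI)\mathbf 1.$$

Fix $s$. By (4), the mapping $v\mapsto b(v)-sv+e(v,s)\mathbf 1$ takes values in $\{\phi(\cdot,s)=0\}$, and this set has empty interior. Its Jacobian determinant must therefore vanish. The formula for the determinant of a rank-one update gives, at regular $s$,

$$P_v(s)+\langle\nabla_ve(v,s),a_v(s)\rangle=0.\tag{7}$$

*Step 2: two further selections.* Let $T_v$ consist of the points of $[-1,1]$ nearest to the complex roots of $P_v$. Since (5) fails for $T_v$, we can select $s_0=s_0(v)\in[-1,1]$ with

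$$e(v,s_0)<\gamma_0\operatorname{dist}(s_0,T_v)^\nu.\tag{8}$$

We may assume that $s_0$ is $C^1$. Put $q:=\langle\nabla s_0(v),a_v(s_0)\rangle$ and consider the inequality

$$|P_v(s)-q\,\partial_se(v,s)|\le H\bigl(e(v,s)+|s-s_0||\partial_se(v,s)|\bigr).\tag{9}$$

Let $V'$ be the set of $v\in V$ for which (9) fails at some regular $s\in[-2,2]$. On $V'$, select such a value $s_1=s_1(v)$ and put $w(v):=e(v,s_1(v))$.

Apply Lemma 2.4 to $b_1,\dots,b_m,s_0$ on $V$, and to $s_1-s_0$ and $w$ on $V'$. The union $E$ of the exceptional sets has probability at most $D^{O_m(1)}/(\Lambda\sigma)$. It remains to prove that $V\subset E$.

*Step 3: the contradiction.* Let $v\in V\setminus E$. Then $a_v$ satisfies (6) and $\|\nabla s_0\|_\infty\le\Lambda$, so $|q|\le H$. Suppose that $v\in V'$. At $(v,s_1)$ we have $\nabla_ve=\nabla w-\partial_se\,\nabla s_1$, and (7) yields

$$P_v(s_1)-q\,\partial_se=-\langle\nabla w,a_v(s_1)\rangle+\partial_se\,\Bigl(\langle\nabla(s_1-s_0),a_v(s_1)\rangle+\langle\nabla s_0,a_v(s_1)-a_v(s_0)\rangle\Bigr).$$

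Here $\|\nabla w\|_\infty\le\Lambda w$ and $\|\nabla(s_1-s_0)\|_\infty\le\Lambda|s_1-s_0|$. Together with (6), this gives (9) at $s_1$, contrary to the choice of $s_1$.

Hence $v\notin V'$, and (9) holds at every regular $s\in[-2,2]$. Apply Lemma 2.5 to $P_v(s_0+t)$, $He(v,s_0+t)$ and $q/H$. Its number $\delta$ satisfies $\operatorname{dist}(s_0,T_v)\le2\delta$. Therefore

$$e(v,s_0)\ge c_m\delta^\nu/H\ge\gamma_0\operatorname{dist}(s_0,T_v)^\nu,$$

which contradicts (8). □

We now come to the main result.

**Theorem 3.3.** *For each $m$ there is $\kappa=\kappa(m)$ with the following property. Let $S\subset[-1,1]^n$ be nonempty and compact, and let $f:S\to[-1,1]^m$ be continuous and semialgebraic of complexity at most $D$. Let $\sigma,\eta\in(0,1]$, choose $A$ uniformly in $[-\sigma,\sigma]^{m\times n}$, and put*

$$\gamma:=(\eta\sigma)^mD^{-\kappa n}.$$

*With probability at least $1-\eta$, for every $b\in\mathbb R^m$ there is a set $F$ of at most $m$ local minimizers of $\psi_{A,b}$ on $S$ such that*

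$$\psi_{A,b}(x)-\min_S\psi_{A,b}\ge\gamma\operatorname{dist}(x,F)^\nu\quad\forall x\in S.\tag{10}$$

*On this event, every weakly efficient point $\bar x$ for $f^A$ belongs to a set $F$ of at most $m$ locally weakly efficient points such that*

$$\max_i\bigl(f_i^A(x)-f_i^A(\bar x)\bigr)\ge\gamma\operatorname{dist}(x,F)^\nu\quad\forall x\in S.\tag{11}$$

**Proof.** *Step 1: separating directions.* Put $N:=\binom{m+1}2$, $\theta:=1/(n(N+1))$ and $U:=\theta\{1,\dots,N+1\}^n$. Then $|\langle u,x\rangle|\le1$ for $u\in U$ and $x\in S$.

Let $h\ne0$, and choose $k$ with $|h_k|=\|h\|_\infty$. Once the other coordinates of $u\in U$ are fixed, at most one value of $u_k$ gives $|\langle u,h\rangle|<\theta\|h\|_\infty/2$. By a union bound over $N$ pairs, any points $x_0,\dots,x_m$ admit $u\in U$ with

$$|\langle u,x_i-x_j\rangle|\ge\tfrac\theta2\|x_i-x_j\|_\infty\quad\text{for all }i,j.\tag{12}$$

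*Step 2: growth in one direction.* Let $B:=n+1$, let $\Lambda\ge1$, and take $\gamma_0$ from Proposition 3.2. Call a matrix $A$ *good for $u$* if, whenever $b\in[-B,B]^m$ and $\psi_{A,b}\ge0$ on $S$, some nonempty set $T$ of at most $m$ real numbers satisfies

$$\psi_{A,b}(x)\ge\gamma_0\operatorname{dist}(\langle u,x\rangle,T)^\nu\quad\forall x\in S.\tag{13}$$

Such matrices form a semialgebraic set. Fix $u\in U$ and any matrix $A_0$, and define

$$\phi(y,s):=\min_{x\in S}\bigl\{\psi_{A_0,y}(x)+|\langle u,x\rangle-s|\bigr\}.$$

This function is Lipschitz and satisfies (4). Its epigraph is the projection, along $n+m$ variables, of a set of complexity at most $D+2m$. So $\phi$ has complexity $D^{O_m(n)}$.

Let $A=A_0+vu^T$ with $\|v\|_\infty\le1$. Since $f^{A_0}(x)+sv=f^A(x)+(s-\langle u,x\rangle)v$, we have

$$\phi(b-sv,s)\ge\min_S\psi_{A,b}\ \text{ for all }s,\qquad \phi(b-sv,s)\le\psi_{A,b}(x)\ \text{ if }x\in S,\ s=\langle u,x\rangle.$$

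By Proposition 3.2, for $v$ uniform in $[-\sigma,\sigma]^m$, the matrix $A_0+vu^T$ fails to be good for $u$ with probability at most $D^{O_m(n)}/(\Lambda\sigma)$.

Now average over $A_0$ uniform in $[-2\sigma,2\sigma]^{m\times n}$. For each $v$, the translate of this cube by $vu^T$ contains $[-\sigma,\sigma]^{m\times n}$. The same bound, multiplied by $2^{mn}$, therefore holds for the random matrix of the theorem. Summing over $U$, we can choose $\Lambda=D^{O_m(n)}/(\eta\sigma)$ so that, with probability at least $1-\eta$, the matrix $A$ is good for all $u\in U$. Fix such a matrix.

*Step 3: construction of $F$.* Given $b$, add a multiple of $\mathbf 1$ so that $\psi:=\psi_{A,b}$ has minimum $0$. Since $|f_i^A|\le B$, we have $b_i\ge-B$, and replacing $b_i$ by $\min\{b_i,B\}$ does not change $\psi$ on $S$. Thus (13) applies. Put

$$R(x):=\frac2\theta\bigl(\psi(x)/\gamma_0\bigr)^{1/\nu}.$$

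There are no points $x_0,\dots,x_m\in S$ with

$$\|x_i-x_j\|_\infty>R(x_i)+R(x_j)\quad\text{for all }i\ne j.\tag{14}$$

Indeed, take $u$ as in (12). Two of the $m+1$ numbers $\langle u,x_i\rangle$ share a nearest point in $T$, and (12) and (13) contradict (14) for that pair.

Let $x\in S$ and let $W$ be the connected component of $\{\psi\le\psi(x)\}$ containing $x$. Its diameter in $\|\cdot\|_\infty$ is at most $2mR(x)$. Otherwise $W$ would contain $m+1$ points spaced more than $2R(x)$ apart in one coordinate, giving (14). The sublevel set is compact and has finitely many components, so a minimizer $x'$ of $\psi$ on $W$ is a local minimizer on $S$. It satisfies $R(x')\le R(x)$ and $\|x-x'\|_\infty\le2mR(x)$.

The local minimum values of $\psi$ form a countable semialgebraic set, hence a finite set. Let $x_1$ be a global minimizer. Given $x_1,\dots,x_k$, choose $x_{k+1}$ with least value among the local minimizers $y$ such that $\|y-x_j\|_\infty>2R(y)$ for all $j\le k$, as long as any exist. The values $R(x_k)$ are nondecreasing, so the chosen points satisfy the inequalities in (14). The process therefore stops with a set $F$ of at most $m$ points.

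Every local minimizer $y$ is within $2R(y)$ of $F$ in $\|\cdot\|_\infty$. Applying this to $x'$ gives

$$\operatorname{dist}(x,F)\le(2m+2)\sqrt n\,R(x)\quad\forall x\in S.$$

This is (10) with the constant $\gamma_0\bigl(\theta/((4m+4)\sqrt n)\bigr)^\nu\ge(\eta\sigma)^mD^{-O_m(n)}$. For (11), take $b=f^A(\bar x)$; setting $x=\bar x$ shows that $\bar x\in F$. □

**Remark 3.4.** (i) Solving any scalarization to $\nu k+m\log_2(1/(\eta\sigma))+\kappa n\log_2D$ binary digits in value gives a point within $2^{-k}$ of its set $F$. For fixed $m$, this number of digits is polynomial in the size of the problem.

(ii) Polynomial dependence on $D$ allows nonalgebraic objectives. Let $S$ be as above, of complexity at most $D$. Suppose that $f$ is continuous, $|f_i|\le1/2$, and each $f_i$ is within $\varepsilon\le1/2$ of a polynomial of degree at most $d\ge1$ on $S$. Apply the theorem to these polynomials. With probability at least $1-\eta$, the $\varepsilon$-minimizers of every $\psi_{A,b}$ lie in $m$ balls of radius $\bigl(3\varepsilon(D+md)^{\kappa n}(\eta\sigma)^{-m}\bigr)^{1/\nu}$. If $f$ is analytic near $[-1,1]^n$, one can take $d=O(\log(1/\varepsilon))$.

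Essential efficiency also involves infeasible points. In [1, Proposition 3.2] they are handled by assuming metric subregularity. A random shift of the constraint removes that assumption.

**Corollary 3.5.** *Let $Q:=[-1,1]^n$. Let $f:Q\to[-1,1]^m$ be $\ell$-Lipschitz, $g:Q\to\mathbb R^p$ continuous and $C$ closed, all of complexity at most $D$. Let $\sigma,\eta\in(0,1]$, and choose the entries of $A$ and of $z\in\mathbb R^p$ independently and uniformly in $[-\sigma,\sigma]$. With probability at least $1-\eta$, every weakly efficient point $\bar x$ for $f^A$ on $S_z:=\{x\in Q:g(x)+z\in C\}$ belongs to a set $F$ of at most $m$ points such that*

$$\max\bigl\{\max_i(f_i^A(x)-f_i^A(\bar x)),\ \operatorname{dist}(g(x)+z,C)\bigr\}\ge\frac{(\eta\sigma)^{m+1}}{(1+\ell)D^{\kappa'}}\operatorname{dist}(x,F)^\nu\tag{15}$$

*for all $x\in Q$, where $\kappa'=\kappa'(m,n,p)$. For $m\le2$, all such points in the interior of $Q$ are thus essential local efficient solutions of second-order with one common constant.*

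**Proof.** Here $O(1)$ may depend on $m,n,p$. We first prove a quantitative form of Ioffe's Sard theorem [20]. Outside a set of $z$ of probability at most $D^{O(1)}/(\Lambda\sigma)$, either $S_z$ is empty or

$$\operatorname{dist}(x,S_z)\le\Lambda\operatorname{dist}(g(x)+z,C)\quad\forall x\in Q.\tag{16}$$

We may assume that $r:=2\sqrt n/\Lambda\le\sigma$, since otherwise the bound is trivial. Let $\Gamma:=\{(y,z'):y\in S_{z'}\}$. Let $E$ consist of those $z'\in[-2\sigma,2\sigma]^p$ for which $\Gamma$ has, at some point $(y,z')$, a Fréchet normal $(\xi,\mu)$ with $\|\mu\|=1$ and $\|\xi\|\le2/\Lambda$. Select such a point $y(z')$. Wherever this selection is locally $C^1$, the normal is orthogonal to its graph. Hence $\mu=-\nabla y(z')^T\xi$ and $\|\nabla y(z')\|\ge\Lambda/2$. As $|y_i|\le1$, Lemma 2.4 bounds the measure of $E$ by $D^{O(1)}\sigma^{p-1}/\Lambda$.

The same bound holds for $E+[-r,r]^p$. To see this, thicken $E$ one coordinate at a time. At each step, every line parallel to that axis meets the current set in $D^{O(1)}$ intervals, and each interval grows by $2r$.

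Suppose that $S_z\ne\varnothing$ and that (16) fails at $x$. Put $\delta:=\operatorname{dist}(x,S_z)$. The function $\|z'-z\|+\|y-x\|^2/(\Lambda\delta)$ has minimum less than $\delta/\Lambda$ on $\Gamma$. At a minimizer, $\|z'-z\|<r$ and $\|y-x\|<\delta$, so $z'\ne z$. The negative gradient there is a normal of the required kind. Hence $z\in E+[-r,r]^p$, which proves the claim.

Choose $\Lambda=D^{O(1)}/(\eta\sigma)\ge1$ so that the exceptional probability is at most $\eta/2$. For each remaining $z$ with $S_z\ne\varnothing$, apply Theorem 3.3 to $S_z$ with $\eta/2$, and let $\gamma$ be its constant. Let $\varepsilon$ be the left side of (15), and take $\hat x\in S_z$ with $\|x-\hat x\|\le\Lambda\varepsilon$. Then

$$\gamma\operatorname{dist}(\hat x,F)^\nu\le\bigl(1+(\ell+\sqrt n)\Lambda\bigr)\varepsilon,\qquad\|x-\hat x\|^\nu\le(2\sqrt n)^{\nu-1}\Lambda\varepsilon.$$

The triangle inequality gives (15). □

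We return to the question raised in [1]. For the problem with data $f^A$ and $g+z$, put $L(x,\lambda,\mu):=\langle\lambda,f^A(x)\rangle+\langle\mu,g(x)\rangle$. At a feasible point $\bar x$, write $\bar y:=g(\bar x)+z$ and

$$K(\bar x):=\{u:\nabla f^A(\bar x)u\le0,\ \nabla g(\bar x)u\in T_C(\bar y)\}.$$

**Corollary 3.6.** *Let $m\le2$, let $f,g$ be semialgebraic and $C^2$ on $\mathbb R^n$, and let $C$ be closed and semialgebraic. For almost every $(A,z)$, a feasible point $\bar x$ is locally weakly efficient if and only if every $u\in K(\bar x)\setminus\{0\}$ admits a nonzero $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p$ with*

$$\nabla_xL(\bar x,\lambda,\mu)=0,\qquad\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)+\mathrm d^2\delta_C(\bar y;\mu)(\nabla g(\bar x)u)>0.\tag{17}$$

**Proof.** Sufficiency follows from [1, Theorem 3.4], which states that this condition implies essential local efficiency of second-order.

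For necessity, apply (15) and (16), after rescaling, to all rational cubes and bounded ranges of $(A,z)$, and let $\eta\downarrow0$. For almost every $(A,z)$, every locally weakly efficient $\bar x$ is essential of second-order, and the constraint has a linear error bound near $\bar x$. The set of exceptions to the corollary is semialgebraic, so we may fix a generic $z$ first and then a generic $A$.

Fix a Verdier stratification of $C$. By the semialgebraic Sard theorem, we may assume that $g+z$ is transversal to every stratum. Let $Z$ be the stratum of $\bar y$ and $X:=(g+z)^{-1}(Z)$. Put

$$G(x):=(f^A(x)-f^A(\bar x),\,g(x)+z),\qquad Y:=\operatorname{im}\nabla G(\bar x)+\bigl(\{0\}\times T_Z(\bar y)\bigr).$$

By transversality, the codimension of $Y$ equals that of $\nabla f^A(\bar x)T_X(\bar x)$ in $\mathbb R^m$. The latter subspace misses the open negative orthant, so this codimension is $1$ or $2$.

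*Codimension 2.* Here $m=2$ and $\nabla f^A(\bar x)$ vanishes on $T_X(\bar x)$. The pairs $(\bar x,A)$ with this property form a set of dimension $2n-\dim X$. For generic $A$, therefore, $X$ is a finite set, and it does not depend on $A$. By the error bound, the tangent cone to the feasible set is $\nabla g(\bar x)^{-1}T_C(\bar y)$. On this cone $\max_i\nabla f_i^A(\bar x)u\ge0$, with equality on $K(\bar x)$.

Suppose that equality holds at some $u\ne0$, and choose a signed coordinate vector $h$ with $\langle h,u\rangle>0$. The inequality then fails for $A-t\mathbf 1h^T$ whenever $t>0$. So, for each $\bar x$ and $h$, the matrices in question meet every line of direction $\mathbf 1h^T$ at most once. They form a null set, and generically $K(\bar x)=\{0\}$.

*Codimension 1.* Write $Y=\xi^\perp$ with a unit vector $\xi=(\lambda,\mu)$. Then $\nabla_xL=0$. The vector $\lambda$ is nonzero and normal to a hyperplane missing the open negative orthant, so we may take $\lambda\ge0$.

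Suppose that the inequality in (17) fails for some $u\in K(\bar x)\setminus\{0\}$. There are $t_k\downarrow0$ and $w_k\to\nabla g(\bar x)u$ with $\bar y+t_kw_k\in C$ and

$$\tfrac12t_k^2\nabla^2_{xx}L(u,u)-t_k\langle\mu,w_k\rangle\le o(t_k^2).$$

Set $\Omega:=(-\mathbb R^m_+)\times C$, $x_k:=\bar x+t_ku$ and $y_k:=(t_k\nabla f^A(\bar x)u,\ \bar y+t_kw_k)\in\Omega$. Then $G(x_k)-y_k=o(t_k)$ and

$$r_k:=\langle\xi,G(x_k)-y_k\rangle\le-t_k\langle\lambda,\nabla f^A(\bar x)u\rangle+o(t_k^2).$$

If some $j$ has $\lambda_j>0$ and $\nabla f_j^A(\bar x)u<0$, add $r_k/\lambda_j$ to the $j$th coordinate of $y_k$. Otherwise $r_k\le o(t_k^2)$, and we add $\min\{r_k,0\}/\lambda_j$ to a coordinate with $\lambda_j>0$. In both cases $y_k$ stays in $\Omega$ for large $k$ and moves by $o(t_k)$, and now $r_k=o(t_k^2)$.

Let $\Pi$ be the orthogonal projection onto $Y$. For a large fixed $N$, let $(\hat x_k,\hat y_k)$ minimize

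$$|\langle\xi,G(x)-y\rangle|+Nt_k\|\Pi(G(x)-y)\|+t_k\|(x,y)-(x_k,y_k)\|$$

over $\mathbb R^n\times\Omega$. The minimum is $o(t_k^2)$, so the minimizer is within $o(t_k)$ of $(x_k,y_k)$.

Suppose that $\Pi(G(\hat x_k)-\hat y_k)$ is nonzero, with unit direction $\zeta$. Write $-\zeta=\nabla G(\bar x)h-(0,w)$, where $w\in T_Z(\bar y)$ and $h,w$ are bounded independently of $\zeta$. By Lemma 2.3(iv), there is a curve in $\mathbb R^n\times\Omega$ through the minimizer with velocity $(h,(0,w+O(t_k)))$. Along it, $G(x)-y$ has velocity $-\zeta+O(t_k)$. For large $k$, the middle term decreases at rate at least $Nt_k/2$, while the others increase at rate $O(t_k)$ with a constant independent of $N$. This contradicts minimality.

Hence $G(\hat x_k)-\hat y_k=o(t_k^2)$, while $\|\hat x_k-\bar x\|/t_k\to\|u\|>0$. This contradicts essential efficiency of second-order. □

Two examples show how far Theorem 3.3 is sharp. The first is a rescaling of the classical Morin singularities.

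**Example 3.7.** Let $n=m$, $x=(y,s)$ and $S=[-1/m,1/m]^{m-1}\times[-1,1]$. Take $N$ large in terms of $m$, then $\sigma$ small, and put $\tau:=N\sigma$. Define

$$f_j=y_j\quad(j<m),\qquad f_m=-\sum_{j<m}y_j+\sum_{j<m}\tau^jy_js^j+\tau^ms^\nu.$$

Then $|f_i|\le1$, and the complexity depends only on $m$.

Take *any* $A\in[-\sigma,\sigma]^{m\times m}$. The first $m-1$ tilted objectives are constant on the lines $y=y^0-sw$, where $w=O_m(\sigma)$. For fixed $s$, the last objective is an affine function of the first $m-1$, with negative coefficients. Consequently, if the part $|s|\le1$ of such a line lies in $S$, every minimizer of $f_m^A$ on this segment is weakly efficient. On the line, for some $w_0=O_m(\sigma)$ independent of $y^0$,

$$f_m^A=\text{const}+\sum_{j=1}^{m-1}\tau^j\Bigl(y^0_j-\frac{w_{j-1}}\tau\Bigr)s^j-\tau^{m-1}w_{m-1}s^m+\tau^ms^\nu.\tag{18}$$

For even $m$, put $\bar s:=0$ and $\beta:=\tau^m-\tau^{m-1}w_{m-1}$. For odd $m$, put $\bar s:=w_{m-1}/((m+1)\tau)$ and $\beta:=\tau^m$. Matching coefficients, we find $y^0=O_m(1/N)$ for which (18) equals $\text{const}+\beta(s-\bar s)^\nu$. The segment then lies in $S$, and its point $\bar x$ with $s=\bar s$ is weakly efficient. Along the segment,

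$$\max_i\bigl(f_i^A(x)-f_i^A(\bar x)\bigr)=\beta(s-\bar s)^\nu,\qquad0<\beta\le2(N\sigma)^m.$$

Thus (11) fails for every exponent below $\nu$, and with exponent $\nu$ it forces $\gamma=O_m(\sigma^m)$. Since $\bar x$ is interior to $S$, dropping the constraint also shows that Corollary 3.6 fails for every $m\ge3$.

Now restrict $s$ to $\{1/m,2/m,\dots,1\}$. By interpolation, some $y^0=O_m(1/N+\tau)$ makes (18) constant on these values. This gives $m$ weakly efficient points with the same image, so $F$ cannot be limited to $m-1$ points.

**Example 3.8.** Let $m=2$, $\sigma\le1/8$, $d\ge n\ge3$ and $N:=d^n$. Let $S$ consist of $x^*=(1,0,\dots,0)$ and the grid $\varepsilon\{0,\dots,d-1\}^n$. Put $f(x^*)=(1/4,-3/4)$, and on the grid put $f_1=-f_2=\varepsilon^{-1}\sum_kd^{-k}x_k$. The complexity is at most $D:=d^3$.

Number the grid so that $f_1(x^j)=j/N$. Take $\varepsilon\le1/(2d)$ so small that every admissible tilt changes the grid values by less than $1/(3N)$. Given $A$, let $j$ be the largest index with $f_1^A(x^j)\le f_1^A(x^*)$, and put $b:=(f_1^A(x^j),f_2^A(x^{j-1}))$. Then $\psi_{A,b}$ is nonnegative, vanishes at $x^{j-1}$ and $x^j$, and is at most $2/N$ at $x^*$. Hence (10) forces $F=\{x^{j-1},x^j\}$ and $\gamma\le8D^{-n/3}$. For two objectives, the factor $D^{-\kappa n}$ in (10) is therefore optimal up to the value of $\kappa$.

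## 4. Conclusions

For normalized compact semialgebraic problems, a random tilt of size $\sigma$ yields, with high probability, one growth estimate for the entire Pareto front. It has order $2\lceil m/2\rceil$, involves at most $m$ points, and has a constant proportional to $\sigma^m$. None of these can be improved in general. We have not determined the best dependence on $\eta$, or the best estimate when $n<m$. Corollary 3.6 answers the no-gap question of [1] for almost every perturbation of a semialgebraic $C^2$ problem with at most two objectives. It does not address that question for arbitrary fixed data.
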